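\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}

\title{Worst-Case Regret in Uniform Price and Discriminatory Auctions:\\ Short Proofs and a Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder who takes part in $T$ auctions of $K$ identical items can learn from their outcomes how to bid. Potfer and Perchet (2025) state that the worst-case regret is the same under uniform and discriminatory pricing: $\tilde\Theta(\sqrt T)$ with full information and $\tilde\Theta(T^{2/3})$ with bandit feedback. This result cannot be proved as stated, because its $\Omega(T^{2/3})$ lower bound for uniform pricing is false. We give an algorithm with regret $O(K^2T^{3/5}\log T)$, even against an arbitrary fixed sequence of opposing bids. We also prove a lower bound of $\Omega(T^{3/5})$ for every bidder who values at least three items. Their full-information and explore-then-commit upper bounds, and their discriminatory lower bound, do hold. We give short proofs of these, without logarithmic factors. Thus uniform pricing is strictly easier to learn than discriminatory pricing, even in the worst case.
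\end{abstract}

\section{Introduction}

Electricity and government debt are commonly sold by giving $K$ identical items to the $K$ highest bids. In a discriminatory auction, each winning bid is paid in full. In a uniform price auction, every item is sold at the highest rejected bid. Under either rule, the best bids of a buyer who wants several items depend on the competition. When the auction is repeated, regret measures the cost of having to learn about that competition.

\citet{PP} compare the two rules by this measure. Their main conclusion is that the worst-case rates agree. The new step towards it is their Theorem 3: under uniform pricing and bandit feedback, every algorithm has regret $\Omega(T^{2/3})$ when the third marginal value $v_3$ is positive.

Our aim is a simpler proof of this comparison. \emph{We do not prove their Theorem 3: we show that it is false.} We prove it with the exponent $3/5$ in place of $2/3$, and show that no larger exponent is possible.

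\subsection{Related Work}

For uniform pricing, \citet{BDGH} obtained regret $\tilde O(K^{3/2}\sqrt T)$ with full information, a lower bound of $\Omega(K\sqrt T)$, and regret $\tilde O(K^{7/4}T^{3/4})$ with bandit feedback. \citet{PBRPW} improved the bandit bound to $\tilde O(K^{4/3}T^{2/3})$ by splitting the utility over bids and gaps between bids. Their $\Omega(T^{2/3})$ lower bound concerns pricing at the last accepted bid and is not affected by our results. \citet{PWG} treat that rule on a fixed finite grid of prices. For discriminatory pricing, \citet{GG} obtained bandit regret $\tilde O(KT^{2/3})$. The single-item $T^{2/3}$ lower bound comes from the pricing problem of \citet{KL}, as observed by \citet{BGMMS}.

Our lower bounds hide a small bump in a flat utility, following \citet{KL}, and use the averaging argument of \citet{ACFS}. The idea of making $b_2=b_3$ optimal, so that separating these two bids is costly, is due to \citet{PP}. The closest information calculation is that of \citet{FTP} for first-price auctions with shill bids. They too have a win/loss term and a density term, and tune the height and width of the bump separately. In their model the extra information arrives at a given rate, whereas here the bidder pays for it.

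Our algorithm uses exponential weights \citep{ACFS}. Its estimator, a coarse term plus a local correction, is in the spirit of the chaining methods of \citet{CGGG}.

\subsection{Contribution}

Table~\ref{tab} lists the results. Lemmas 1--3 and Theorems 1--2 carry the numbers of their counterparts in \citet{PP}. Theorems~\ref{thm:upper} and~\ref{thm:lower} replace their Theorem 3. Our lower bound covers every valuation with $v_3>0$, while their construction treats $(1,\frac13,\frac13)$. We do not address their instance-dependent results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & Stated by \citet{PP} & Proved here\\
\hline
Full information, both formats & $\tilde O(K\sqrt T)$ & $O(K\sqrt T)$\\
Bandit, discriminatory & $\Omega(T^{2/3})$ & $\Omega(T^{2/3})$\\
Bandit, uniform, explore then commit & $\tilde O(K^{5/3}T^{2/3})$ & $O(K^{5/3}T^{2/3})$\\
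Bandit, uniform, optimal rate if $v_3>0$ & $\tilde\Theta(T^{2/3})$ (false) & $\tilde\Theta(T^{3/5})$\\
\hline
\end{tabular}
\caption{Worst-case regret. In the last row, $K$ and the valuations are fixed.}
\label{tab}
\end{table}

\subsection{Technical novelty and Challenges}

The proofs rest on one identity: the uniform price utility is the discriminatory utility plus an integral over the gaps between consecutive bids. For the first two upper bounds, this identity replaces the Natarajan dimension and the variance-sensitive deviation inequalities used by \citet{PP}. For the uniform price lower bound, it leads to a piecewise linear hard instance.

The exponent changes because the price reveals an opposing bid \emph{exactly} when that bid falls in the appropriate gap. Widening a gap by $w$ costs only $O(Kw)$. The challenge is to use these cheap observations while keeping the variance of the estimates small.

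\section{Models}

The model is that of \citet{PP}, with the opposing bids listed in increasing order.

\paragraph{Repeated auction}
Let $B=\{\bb:1\ge b_1\ge\dots\ge b_K\ge0\}$. The bidder knows its marginal values $\vv\in B$. In round $t\in[T]$ it submits $\bb^t\in B$, possibly at random. It faces opposing bids $0\le c^t_1\le\dots\le c^t_K\le1$, so our $c_k$ is their $\beta_{K+1-k}$. The vectors $\cc^t$ are independent draws from an unknown law $\D$. We set $b_{K+1}=c_0=0$. Minima and inequalities between vectors are coordinatewise, and $\ee_k\in B$ consists of $k$ ones followed by zeros.

\paragraph{Allocation}
Unit $k$ is won if $c_k\le b_k$. The units won are therefore $1,\dots,x$ for some $x\in\{0,\dots,K\}$.

\paragraph{Pricing}
Under discriminatory pricing the utility is $u(\bb,\cc)=\sum_{k\le x}(v_k-b_k)$. Under uniform pricing it is $u(\bb,\cc)=\sum_{k\le x}(v_k-p)$, where
\[
p=\max(b_{x+1},c_x)
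\]
is the $(K+1)$-th largest of the $2K$ bids. Note that $c_k\le p\le b_k$ for $k\le x$, and that $|u|\le K$ in both formats.

\paragraph{Regret}
With $U(\bb)=\E_{\cc\sim\D}\,u(\bb,\cc)$, the regret is $R_T=T\sup_BU-\E\sum_{t}U(\bb^t)$.

\paragraph{Feedback}
With full information the bidder sees $\cc^t$. With bandit feedback it sees $(x,p)$ under uniform pricing. Under discriminatory pricing it sees only $x$, since the prices are its own bids.

\section{Learning with full-information feedback}

Let $G_k(y)=\P(c_k\le y)$. \citet{PP} observe that these marginals determine $U$. We use the following form of that observation.

\begin{lemma}\label{lem:id}
Under uniform pricing,
\begin{equation}\label{eq:id}
U(\bb)=\sum_{k=1}^K(v_k-b_k)\,G_k(b_k)+\sum_{k=1}^Kk\int_{b_{k+1}}^{b_k}G_k(y)\,dy .
\end{equation}
Under discriminatory pricing, $U(\bb)$ is the first sum alone.
\end{lemma}

\begin{proof}
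By linearity we may assume that $\cc$ is deterministic. The first sum is then $\sum_{k\le x}(v_k-b_k)$. The $k$-th integral equals $b_k-b_{k+1}$ for $k<x$, equals $b_x-p$ for $k=x$, and vanishes for $k>x$. The second sum thus telescopes to $\sum_{k\le x}(b_k-p)$.
\end{proof}

\subsection{Algorithm}

Suppose we have $n$ independent samples of each $c_k$, with empirical distribution function $\hat G_k$. Let $\hat U$ be the formula of Lemma~\ref{lem:id} with $\hat G_k$ in place of $G_k$. A \emph{plug-in bid} $\hat\bb$ is a maximizer of $\hat U$. (If there is none, maximize to within $1/T$, which adds at most $1$ to the regret.) Put $\Delta_k=\hat G_k-G_k$. The intervals in \eqref{eq:id} do not overlap, so in both formats
\begin{equation}\label{eq:plug}
\sup_BU-U(\hat\bb)\le2\sup_B|\hat U-U|\le2\sum_k\sup_y|\Delta_k(y)|+2K\int_0^1\max_k|\Delta_k(y)|\,dy .
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{M} states that the empirical distribution function $\hat F$ of $n$ independent samples from any $F$ satisfies $\P(\sup|\hat F-F|>s)\le2e^{-2ns^2}$. Integrating over $s>0$ gives
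\begin{equation}\label{eq:dkw}
\E\sup|\hat F-F|\le\sqrt{\pi/(2n)} .
\end{equation}

\begin{theorem}\label{thm:full}
With full information, playing in each round $t\ge2$ the plug-in bid for $\cc^1,\dots,\cc^{t-1}$ gives $R_T=O(K\sqrt T)$ in both formats.
\end{theorem}

\begin{proof}
Let $n=t-1$. For fixed $k$, inequality \eqref{eq:dkw} bounds $\E\sup_y|\Delta_k(y)|$. For fixed $y$, it also bounds $\E\max_k|\Delta_k(y)|$, because $c_k\le y$ holds exactly when the random variable $\#\{i:c_i\le y\}$ is at least $k$. By \eqref{eq:plug}, round $t$ costs at most $4K\sqrt{\pi/(2n)}$ in expectation. The first round costs at most $2K$. Summing over $t$ proves the claim.
\end{proof}

\section{Learning with bandit feedback}

Under uniform pricing, a bid reveals exactly the indicators whose means appear in \eqref{eq:id}.

\begin{lemma}\label{lem:obs}
For $k\in[K]$ and $y\in[b_{k+1},b_k]$, we have $c_k\le y$ if and only if either $x>k$, or $x=k$ and $p\le y$. In particular, bidding $\ee_k$ reveals $c_k$.
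\end{lemma}

\begin{proof}
If $x>k$, then $c_k\le c_{k+1}\le b_{k+1}\le y$. If $x<k$, then $c_k>b_k\ge y$. If $x=k$, then $p=\max(b_{k+1},c_k)$.
\end{proof}

\subsection{Discriminatory price auction}

Here the bidder learns only which units it won, and the classical lower bound applies. Appendix~\ref{app:disc} gives a proof.

\begin{lemma}\label{lem:disc}
Under discriminatory pricing with bandit feedback, for every $K$, $\vv$, $T$ and every algorithm, some law $\D$ gives $R_T\ge v_1T^{2/3}/320$.
\end{lemma}

\subsection{Uniform price auction}

We first recover the explore-then-commit guarantee of \citet{PP}.

\begin{theorem}\label{thm:etc}
Play each of $\ee_1,\dots,\ee_K$ for $n=\lceil K^{-1/3}T^{2/3}\rceil$ rounds, and the plug-in bid in any remaining rounds. Then $R_T=O(K^{5/3}T^{2/3})$.
\end{theorem}

\begin{proof}
If $T\le K$, the bound $R_T\le2KT$ suffices. Otherwise $n\le2K^{-1/3}T^{2/3}$. By Lemma~\ref{lem:obs}, exploration gives $n$ samples of each $c_k$. Hence $\E\max_k|\Delta_k(y)|\le(\sum_k\E\Delta_k(y)^2)^{1/2}\le\sqrt{K/(4n)}$. Now \eqref{eq:plug} and \eqref{eq:dkw} give $R_T\le2K^2n+4TK^{3/2}/\sqrt n$.
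\end{proof}

The dependence on $T$ can be improved. Assume $V=\sum_kv_k>0$, and call $\{k\}\times[0,1]$ \emph{row} $k$ of $[K]\times[0,1]$. For $\bb\le\vv$, let $\mu_\bb$ be the measure that has, in each row $k$, an atom of mass $(v_k-b_k)/V$ at $b_k$ and density $k/V$ on $[b_{k+1},b_k]$. It is a probability measure, since $\sum_kk(b_k-b_{k+1})=\sum_kb_k$. Lemma~\ref{lem:id} says that
\begin{equation}\label{eq:loss}
1-\frac{u(\bb,\cc^t)}{V}=\int L^t\,d\mu_\bb,\qquad\text{where } L^t(k,y)=\one\{c^t_k>y\}.
\end{equation}
It therefore suffices to estimate the step function $L^t$. Set
\[
n=\lceil T^{1/5}\rceil,\qquad\eta=n^{-3},\qquad\rho=\frac1{2n},\qquad A=\{\min(\bb,\vv):\bb\in B\cap(T^{-1}\mathbb Z)^K\}.
\]
Partition each row into $n$ intervals of length $1/n$, called \emph{cells}.

\begin{algo}[Exponential weights with probes]\label{alg}
If $V=0$ or $K\eta>1/2$, always bid $\mathbf 0$. Otherwise, do the following in each round $t$.
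\begin{enumerate}
\item Let $q^t(\bb)\propto\exp(-\eta\sum_{s<t}\hat\ell^s(\bb))$ be a probability on $A$. Draw $\bb\sim q^t$ and then $(k,y)\sim\mu_\bb$. Write $\nu=\sum_{\bb'\in A}q^t(\bb')\mu_{\bb'}$ for the law of $(k,y)$.
\item Independently choose one of the following moves.
\begin{itemize}
\item For each $i\in[K]$, with probability $\eta$, \emph{reveal row $i$} by playing $\ee_i$.
\item With probability $\rho$, \emph{probe} by playing $\min(\bb+\ee_k/n,\ee_K)$.
\item With the remaining probability, play $\bb$.
\end{itemize}
\item For each cell $J$ with $\nu(J)>0$, let $\alpha_J=\int_JL^t\,d\nu$ and $\bar L_J=\alpha_J/\nu(J)$. Define the events
\begin{align*}
E_J&=\{\text{no row is revealed},\ (k,y)\in J,\ c^t_k>y\},\\
F_J&=\{E_J\text{ occurs and the move is a probe}\}\cup\{\text{the row of $J$ is revealed}\}.
\end{align*}
For $z\in J$, put
\begin{equation}\label{eq:est}
\hat L^t(z)=\frac{\one_{E_J}}{(1-K\eta)\,\nu(J)}+\frac{\one_{F_J}}{\rho\alpha_J+\eta}\,\bigl(L^t(z)-\bar L_J\bigr).
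\end{equation}
\item Set $\hat\ell^t(\bb')=\int\hat L^t\,d\mu_{\bb'}$ for all $\bb'\in A$.
\end{enumerate}
\end{algo}

The quantities $L^t(z)$, $\alpha_J$ and $\bar L_J$ are needed only on $F_J$. We check in the proof that the feedback then determines them.

\begin{theorem}\label{thm:upper}
Under uniform pricing with bandit feedback, for every $K$, $\vv$, $T$ and every fixed sequence $\cc^1,\dots,\cc^T$, Algorithm~\ref{alg} satisfies
\[
\sup_{\bb\in B}\sum_tu(\bb,\cc^t)-\E\sum_tu(\bb^t,\cc^t)\le8K^2T^{3/5}\bigl(8+\ln(T+1)\bigr).
\]
The same bound holds for $R_T$ under every law $\D$.
\end{theorem}

\begin{proof}[Proof idea]
The first term of \eqref{eq:est} estimates the mean of $L^t$ on each cell and adds $O(1)$ per cell to the second moment. The second term estimates the deviation from that mean. It adds at most $1/\rho$ per row, because $L^t$ jumps at most once in a row. Learning thus costs about $\sqrt{nT}$, and probing costs about $T/n^2$. Appendix~\ref{app:upper} gives the complete proof.
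\end{proof}

For fixed $K$ this bound is $o(T^{2/3})$, uniformly in $\vv$ and $\D$. It contradicts Theorem 3 of \citet{PP}, which is asserted for randomized as well as deterministic algorithms.

\begin{remark}[Where the earlier proof fails]
Appendix C.2.1 of \citet{PP} bounds $\int_I(f-g)^2/g$ by $6\epsilon^2$. Here $f$ and $g$ are the base and perturbed densities of $\beta_2$, and $I$ is an interval of length $\epsilon=T^{-1/3}/700$. In their construction $|f-g|=1$ and $g\le3$ almost everywhere on $I$, so the integral is at least $\epsilon/3$. The information in the price is underestimated by a factor of order $1/\epsilon$.
\end{remark}

The corrected lower bound matches Theorem~\ref{thm:upper} in $T$, up to the logarithm.

\begin{theorem}\label{thm:lower}
Let $K\ge3$ and $v_3>0$. Under uniform pricing with bandit feedback, for every $T$ and every algorithm, some law $\D$ gives
\[
R_T\ge\frac{v_3^2}{15000\,v_2}\,T^{3/5}.
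\]
\end{theorem}

\begin{proof}[Proof idea]
With suitable linear $G_2$ and $G_3$, a whole segment of bids with $b_2=b_3$ is optimal, and a gap $b_2-b_3$ has a proportional cost. We add to $G_2$ a bump of width about $1/n$ and height about $1/n^2$, where $n\asymp T^{1/5}$. A bidder who does not pay $\Omega(T/n^2)$ for gaps cannot locate the bump, and then loses $\Omega(T/n^2)$ by missing it. Appendix~\ref{app:unif} gives the complete proof.
\end{proof}

\section{Conclusion}

For a bidder who values at least three items, the worst-case bandit regret under uniform pricing is $\tilde\Theta(T^{3/5})$. Under discriminatory pricing it is $\Omega(T^{2/3})$. The two formats therefore separate without any assumption on the opposing bids. We have not optimized the dependence on $K$ in Theorem~\ref{thm:upper}, nor the running time of Algorithm~\ref{alg}, which as written keeps up to $(T+1)^K$ weights.

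\appendix

\section{Regret upper bound}\label{app:upper}

The next lemma combines two familiar facts: overbidding does not help, and raising bids slightly costs little.

\begin{lemma}\label{lem:raise}
Let $\bb,\bb'\in B$ satisfy $0\le b'_k-\min(b_k,v_k)\le w$ for all $k$. Under uniform pricing, $u(\bb',\cc)\ge u(\bb,\cc)-Kw$ for every $\cc$.
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the two prices. They are order statistics and $b'_k\le b_k+w$, so $p'\le p+w$. We compare the utilities unit by unit. A unit won by both bids costs at most $w$ more under $\bb'$. A unit won only by $\bb'$ contributes $v_k-p'\ge v_k-b'_k\ge-w$. A unit won only by $\bb$ has $\min(b_k,v_k)\le b'_k<c_k\le b_k$. Then $v_k<c_k\le p$, so losing it is a gain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $V=0$, the zero bid is optimal. If $K\eta>1/2$, then $T^{2/5}\le n^3<2K$, so the regret is at most $2KT\le4K^2T^{3/5}$. Assume that neither case holds. Since $q^t>0$ on $A$, a cell with $\nu(J)=0$ is null for every $\mu_\bb$ with $\bb\in A$. We ignore such cells.

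\medskip\noindent\textbf{The feedback determines the estimator.}
Unless the move is to reveal a row, the bid played satisfies $y\in[b^t_{k+1},b^t_k]$. By Lemma~\ref{lem:obs}, the bidder then sees whether $c^t_k>y$. So it always knows which of the events $E_J$ and $F_J$ occur.

On $F_J$ it knows $L^t$ on all of $J$, and hence knows $\alpha_J$ and $\bar L_J$. This is clear if the row of $J$ was revealed. Otherwise $(k,y)\in J$, $c^t_k>y$, and the move was a probe. To the left of $y$ we then have $L^t=1$. To the right of $y$, the cell lies within $[y,\min(y+1/n,1)]\subseteq[b^t_{k+1},b^t_k]$, where Lemma~\ref{lem:obs} applies.

\medskip\noindent\textbf{Moments.}
Condition on the past. Then $\P(E_J)=(1-K\eta)\alpha_J$ and $\P(F_J)=\rho\alpha_J+\eta$. By \eqref{eq:est}, for $z\in J$,
\[
\E\hat L^t(z)=\bar L_J+\bigl(L^t(z)-\bar L_J\bigr)=L^t(z),\qquad\hat L^t(z)\ge-1/\eta .
\]
On $J$, the first term of \eqref{eq:est} is constant and the second has $\nu$-integral zero. Also $\int_J(L^t-\bar L_J)^2d\nu=\alpha_J(1-\bar L_J)$, since $L^t$ takes only the values $0$ and $1$. Therefore
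\[
\E\int_J(\hat L^t)^2d\nu=\frac{\bar L_J}{1-K\eta}+\frac{\alpha_J(1-\bar L_J)}{\rho\alpha_J+\eta}.
\]
The first fraction is at most $2$, and there are $Kn$ cells. The second is at most $1/\rho=2n$. It vanishes if $L^t$ is constant on $J$, which holds for all but at most one cell in each row. By Jensen's inequality,
\begin{equation}\label{eq:var}
\E\sum_{\bb\in A}q^t(\bb)\,\hat\ell^t(\bb)^2\le\E\int(\hat L^t)^2d\nu\le4Kn .
\end{equation}

\medskip\noindent\textbf{Exponential weights.}
Let $Z_t=\sum_{\bb\in A}\exp(-\eta\sum_{s\le t}\hat\ell^s(\bb))$. We have $\eta\hat\ell^t\ge-1$, and $e^{-r}\le1-r+r^2$ for $r\ge-1$. Hence
\[
\ln\frac{Z_t}{Z_{t-1}}\le-\eta\sum_\bb q^t(\bb)\hat\ell^t(\bb)+\eta^2\sum_\bb q^t(\bb)\hat\ell^t(\bb)^2 .
\]
Moreover $Z_0\le(T+1)^K$, and $\ln Z_T\ge-\eta\sum_t\hat\ell^t(\bb^*)$ for every $\bb^*\in A$. Sum over $t$ and take expectations. Unbiasedness, \eqref{eq:loss} and \eqref{eq:var} give
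\[
\sum_tu(\bb^*,\cc^t)-\E\sum_t\sum_\bb q^t(\bb)u(\bb,\cc^t)\le V\Bigl(\frac{K\ln(T+1)}\eta+4\eta KnT\Bigr)\le K^2n^3\bigl(\ln(T+1)+4\bigr),
\]
where we used $V\le K$ and $T\le n^5$.

\medskip\noindent\textbf{Remaining costs.}
Take any comparator in $B$, round it up to the grid, and cap it at $\vv$. The result lies in $A$, and by Lemma~\ref{lem:raise} it loses at most $K$ over the $T$ rounds. By the same lemma, probes cost at most $T\rho K/n\le Kn^3$ in expectation. Revealing rows costs at most $T\cdot K\eta\cdot2K\le2K^2n^3$. The total regret is thus at most $K^2n^3(\ln(T+1)+8)$, and $n^3\le8T^{3/5}$.

Averaging over independent $\cc^t\sim\D$ and using $\sup\E\le\E\sup$ gives the bound on $R_T$.
\end{proof}

\section{Regret lower bounds}

We use the chain rule for relative entropy, Pinsker's inequality $\mathrm{TV}(P,Q)\le\sqrt{\KL(P\|Q)/2}$, and the bound $\KL(P\|Q)\le\int(dP-dQ)^2/dQ$; see \citet[Chapters 14--15]{LS}.

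Fix an algorithm and laws $\D_0,\dots,\D_n$. Write $\E_j$ and $U_j$ for expectation and expected utility under $\D_j$. Let $d_j(\bb)=\KL(P_{0,\bb}\|P_{j,\bb})$, where $P_{j,\bb}$ is the law of one round of feedback to the bid $\bb$ under $\D_j$.

\begin{lemma}\label{lem:avg}
Let $\delta>0$, and suppose that for each $j\in[n]$ we have $U_j\le\sup U_j-\delta$ outside a set $S_j\subseteq B$. Suppose also that
\[
N:=\E_0\sum_{t}\sum_{j=1}^n\one\{\bb^t\in S_j\}\le\frac{nT}4,\qquad H:=\E_0\sum_{t}\sum_{j=1}^nd_j(\bb^t)\le\frac n8 .
\]
Then $R_T\ge\delta T/2$ under some $\D_j$.
\end{lemma}

\begin{proof}
Let $N_j$ count the rounds with $\bb^t\in S_j$. By the chain rule, the relative entropy between the laws of the whole history under $\D_0$ and $\D_j$ is $H_j=\E_0\sum_td_j(\bb^t)$. This holds for randomized algorithms too. Pinsker's inequality gives $\E_jN_j\le\E_0N_j+T\sqrt{H_j/2}$. By concavity, the average of $\E_jN_j$ over $j$ is at most $N/n+T\sqrt{H/(2n)}\le T/2$. Finally, the regret under $\D_j$ is at least $\delta(T-\E_jN_j)$.
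\end{proof}

Both constructions use, for a given $a>0$, the open intervals $I_j=((j-1)a/n,\,ja/n)$ for $j\in[n]$. They also use the tent functions $\tau_j(y)=\operatorname{dist}(y,\mathbb R\setminus I_j)$, which have slopes $\pm1$ on $I_j$ and height $a/(2n)$. We specify each $G_k$ on $[0,1)$ and put the remaining mass at $1$. Any distribution functions $G_1\ge\dots\ge G_K$ are the marginals of an ordered vector $\cc$: take $c_k=\inf\{y\ge0:G_k(y)\ge\xi\}$ with a single uniform variable $\xi$.

\subsection{Lower bound for the discriminatory auction}\label{app:disc}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Assume $v_1>0$, and take $a=v_1/2$ and $n=\lceil4T^{1/3}\rceil\le5T^{1/3}$. Under $\D_0$, let $c_k=1$ for $k\ge2$ and
\[
G_1(y)=\frac{v_1}{4(v_1-\min(y,a))} .
\]
Under $\D_j$, add to $G_1$ the bump $\phi_j=\tau_j/(4v_1)$, of height $1/(16n)$. Since $G_1'\ge1/(4v_1)$ on $(0,a)$, the result is nondecreasing, with values in $[\frac14,\frac12]$ on $[0,1)$.

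Let $S_j=\{\bb:b_1\in I_j\}$. Outside $S_j$ we have $U_j\le v_1/4$. Taking $b_1$ to be the midpoint of $I_j$ earns at least $v_1/4+\delta$, where $\delta=v_1/(32n)$.

The feedback is the bit $\one\{c_1\le b_1\}$ if $b_1<1$, and is deterministic if $b_1=1$. Hence $\sum_jd_j(\bb)\le\frac{16}3\sum_j\phi_j(b_1)^2\le1/(48n^2)$. Thus $H\le T/(48n^2)\le n/8$ and $N\le T\le nT/4$. Lemma~\ref{lem:avg} gives $R_T\ge v_1T/(64n)\ge v_1T^{2/3}/320$.
\end{proof}

\subsection{Lower bound for the uniform price auction}\label{app:unif}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The hard instance.}
Put
\[
a=\frac{v_3}4,\qquad\sigma=\frac1{2(v_2+v_3)},\qquad m=\sigma a\le\frac1{16},\qquad n=\lceil12T^{1/5}\rceil\le13T^{1/5}.
\]
Define $\D_0$ by the following marginals on $[0,1)$:
\[
G_1=1,\qquad G_2(y)=\tfrac12+\sigma\min(y,a),\qquad G_3(y)=\tfrac12-2m+2\sigma\min(y,a),\qquad G_k=0\quad(k\ge4).
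\]
Under $\D_j$, add to $G_2$ the bump $\phi_j=\sigma\tau_j/n$, of height $m/(2n^2)$. The function $G_2+\phi_j$ has slope at least $\sigma/2$ on $(0,a)$ and agrees with $G_2$ elsewhere. On $[0,1)$ we therefore have
\begin{equation}\label{eq:order}
G_3+m\le G_2\le G_2+\phi_j\le\tfrac12+m\le1-m .
\end{equation}
In particular, all these laws exist.

\medskip\noindent\textbf{Gaps are costly.}
Grouping \eqref{eq:id} by coordinate, with $G_0=0$, gives
\[
U_0(\bb)=\sum_kh_k(b_k),\qquad h_k(y)=(v_k-y)G_k(y)+\int_0^y\bigl(kG_k-(k-1)G_{k-1}\bigr).
\]
Here $h_1=v_1$ is constant, and $h_k\le0=h_k(0)$ for $k\ge4$. The functions $h_2$ and $h_3$ are continuous on $[0,1)$, and they can only jump down at $1$ because $v_k\le1$. Their derivatives are $h_2'=(v_2-y)G_2'+G_2-1$ and $h_3'=(v_3-y)G_3'+2(G_3-G_2)$, so
\[
(h_2',h_3')=(-4m,\,4m)\ \text{ on }(0,a),\qquad(h_2',h_3')=(m-\tfrac12,\,-2m)\ \text{ on }(a,1).
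\]
Thus $h_2(y)+4my$ and $h_3(y)-4my$ are nonincreasing on $[0,1]$ and constant on $[0,a]$. It follows that
\begin{equation}\label{eq:gap}
U_0(\bb)\le U_0(\mathbf 0)-4m(b_2-b_3),\qquad\text{with equality if }\bb=y\,\ee_3\text{ and }0\le y\le a .
\end{equation}

\medskip\noindent\textbf{Missing the bump is costly.}
Let $S_j=\{\bb:[b_3,b_2]\cap I_j\ne\emptyset\}$. By \eqref{eq:id},
\[
U_j(\bb)-U_0(\bb)=(v_2-b_2)\phi_j(b_2)+2\int_{b_3}^{b_2}\phi_j .
\]
Outside $S_j$ this vanishes, so $U_j\le U_0(\mathbf 0)$ there. If $y$ is the midpoint of $I_j$, then $v_2-y\ge3a$. Hence $U_j(y\,\ee_3)\ge U_0(\mathbf 0)+\delta$, where $\delta=3am/(2n^2)$.

\medskip\noindent\textbf{Information in one round.}
Since $c_1=0$, we always have $x\ge1$. On $\{x=k\}$ the price lies in $[b_{k+1},b_k]$. For $y$ in that interval, Lemma~\ref{lem:obs} gives
\[
\P(x=k,\ p\le y)=G_k(y)-G_{k+1}(b_{k+1}),\qquad\text{with }G_{K+1}=0 .
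\]
Adding $\phi_j$ to $G_2$ therefore changes the law of $(x,p)$ in only three ways:
\begin{itemize}
\item the atom at $(1,b_2)$ loses mass $\phi_j(b_2)$;
\item the atom at $(2,b_3)$ gains mass $\phi_j(b_3)$;
\item the density on $\{2\}\times((b_3,b_2]\cap I_j)$ changes by $\pm\sigma/n$.
\end{itemize}
Under $\D_j$, an atom that changes has mass at least $m$ by \eqref{eq:order}, and the changed density is at least $\sigma/2$. Hence
\[
d_j(\bb)\le\frac{\phi_j(b_2)^2+\phi_j(b_3)^2}m+\frac{2\sigma}{n^2}\,\bigl|[b_3,b_2]\cap I_j\bigr| .
\]
The intervals $I_j$ are disjoint, so summing over $j$ gives
\begin{equation}\label{eq:info}
\sum_jd_j(\bb)\le\frac m{2n^4}+\frac{2m}{n^2}\cdot\frac{b_2-b_3}a .
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Let $W=\E_0\sum_t(b^t_2-b^t_3)/a$. If $W\ge T/n^2$, then \eqref{eq:gap} gives $R_T\ge4amT/n^2$ under $\D_0$.

Suppose instead that $W<T/n^2$. A bid belongs to at most $2+n(b_2-b_3)/a$ of the sets $S_j$, so $N\le2T+nW\le3T\le nT/4$. By \eqref{eq:info}, $H\le5mT/(2n^4)\le n/8$. Lemma~\ref{lem:avg} then gives $R_T\ge3amT/(4n^2)$ under some $\D_j$.

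Since $am\ge v_3^2/(64v_2)$ and $n^2\le169\,T^{2/5}$, in both cases some law gives
\[
R_T\ge\frac{3amT}{4n^2}\ge\frac{v_3^2}{15000\,v_2}\,T^{3/5}.\qedhere
\]
\end{proof}

\end{document}
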